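# Online Control of False Discovery Rate under Log-Concave Dependence: A Reduction to Offline Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The LOND rule of Javanmard and Montanari copes with dependent $p$-values by dividing its error budget among the hypotheses. As a result, the fraction of hypotheses that it rejects in the usual mixture model tends to zero. We show that the budget need only be divided among the *regimes* of the stream. We assume that the hypotheses are fixed in advance, and that the data are jointly log-concave or a bounded-degree polynomial image of a log-concave vector. The dependence is otherwise arbitrary and unknown.

Let $\mathcal A_1,\mathcal A_2,\dots$ be any offline procedures, each acting on sufficiently many hypotheses and continuous in the data. We construct a randomized online procedure with two properties. On every such stream, its false discovery rate (FDR) at any fixed time is at most $\varepsilon$ plus the sum of the worst FDRs of the $\mathcal A_j$ on subsets of that stream. Under an independent mixture model with finitely many unknown change points and a known exponential moment bound, it asymptotically loses at most $\varepsilon$ in power against using the weakest of $\mathcal A_1,\dots,\mathcal A_r$ in regime $r$. With one regime, every such offline procedure thus has an online version with the same FDR bound and asymptotic power, up to $\varepsilon$.

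The division among regimes is necessary. For positively dependent $p$-values, the Benjamini–Hochberg procedure at nonincreasing levels $a_r$ can be matched to any accuracy at FDR $\alpha$ if $\sum a_r<\alpha$. In general it cannot if $\sum a_r>-\log(1-\alpha)$.

The main tool is a randomized change alarm that, with high probability, coincides with a time independent of the data. The required burn-in is extremely long, so the results describe what is possible rather than a practical method.

## 1 Introduction

A data set that is expensive to collect is usually queried many times. Each query is a hypothesis test, and its decision is often due before later ones are examined. Since the tests share samples, their errors are correlated.

Take an expression study in which genes are tested one by one on the same patients. An unrecorded batch effect can shift thousands of statistics together, however far apart they lie in the list. Two features make such a stream hard to handle.

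I. *The dependence is unknown and has no finite range.* A null $p$-value is valid on its own, but need not be valid given the past.

II. *The stream can change without notice.* A long run of true effects may be followed by none, and earlier rejections cannot be withdrawn.

Offline, much is known about the first difficulty. The Benjamini–Hochberg (BH) procedure [BH95] at level $a$ rejects the $k$ smallest of $m$ $p$-values, for the largest $k$ with $p_{(k)}\le ak/m$. Its FDR is at most $a$ when the null $p$-values are valid and the $p$-values are positively regression dependent on the nulls (PRDS) [BY01]. Corrected versions handle arbitrary dependence [BY01, BR08].

Javanmard and Montanari [JM15] gave the first online rules with FDR guarantees. Their LORD rule can make a linear number of discoveries, but needs a conditional validity assumption. Their LOND rule can be adjusted to arbitrary dependence, but makes a sublinear number of discoveries. Their own dependent examples, a Gaussian factor model and a microarray study, therefore use adjusted LOND. This raises the following question.

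> *Suppose that an offline procedure controls FDR on a class of dependent data. Can an online procedure do so on the same class, with the same power?*

We answer it, up to an additive $\varepsilon$, for log-concave data and their polynomial images. The contributions are as follows.

**Reduction to offline testing.** We give an algorithm, LOOM, that takes continuous offline procedures on sufficiently many hypotheses as black boxes. Its FDR is bounded by the sum of theirs plus $\varepsilon$, separately for each log-concave stream (Theorem 2.3). The data may be vector valued, and LOOM needs no knowledge of their marginals or covariance.

**Total discovery rate.** Under a light-tailed mixture model with unknown change points, LOOM asymptotically retains the power of its inputs up to $\varepsilon$. With high probability it uses at most one input per regime (Theorem 5.1). The bound extends to strongly dependent factor models by conditioning. For continuous, marginally valid $p$-values from a log-concave stream, it gives a dependence correction that does not grow with time (Corollary 5.2).

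**A converse.** A procedure that matches BH at level $a_r$ in regime $r$, on all these mixture models, has FDR at least about $1-\prod_r(1-a_r)$ on some log-concave PRDS stream (Theorem 5.3). At $\alpha=0.05$, the total budget available under PRDS thus lies between $0.05$ and $0.0513$.

Section 2 presents the algorithm and its error bound. Section 3 compares it with LOND, and Section 4 discusses the assumptions. Section 5 treats power. Proofs are in Section 6, with two technical steps in the appendices.

### 1.1 Setting and criteria

Hypothesis $H_i$ comes with data $X_i\in\mathbb R^q$. The set of true nulls is fixed and unknown. An *online procedure* decides on $H_i$ irrevocably, using $X_1,\dots,X_i$ and an independent random seed.

Among the first $n$ hypotheses, let $D(n)$, $V(n)$ and $U(n)$ count all, false and true discoveries. Put
$$\mathrm{FDP}(n)=\frac{V(n)}{D(n)\vee1},\qquad \mathrm{FDR}(n)=\mathbb E\,\mathrm{FDP}(n).$$

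- A stream is *log-concave of degree $\ell$* if, for each $n$, the vector $(X_1,\dots,X_n)$ is the image of a log-concave random vector under a polynomial map of degree at most $\ell$. The log-concave vector may have any finite dimension and may be degenerate. Every Gaussian stream has degree one. So does every stream of finite linear combinations of independent Laplace, logistic or uniform variables. Sample covariances of log-concave data have degree two.

- An *offline procedure* $\mathcal A$ on $m$ hypotheses maps $x\in(\mathbb R^q)^m$ to a random subset of $[m]$. It is *continuous* if $x\mapsto\mathbb P(\mathcal A(x)=S)$ is continuous for every $S$. BH applied to a continuous $p$-value function becomes continuous when its level is slightly randomized (Appendix B).

- For a given stream and $c\in[0,1]$, the *offline error* of $\mathcal A$ is
$$e_c(\mathcal A)=\sup_{i_1,\dots,i_m\text{ distinct}}\mathbb E\big(\mathrm{FDP}\text{ of }\mathcal A(X_{i_1},\dots,X_{i_m})-c\big)_+ .$$
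Thus $e_0(\mathcal A)$ is its worst FDR on $m$ hypotheses of the stream.

### 1.2 Further related work

*Conditionally valid $p$-values.* Alpha-investing [FS08] controls a modified FDR. LORD and its successors [JM18, RZWJ18] control FDR under independence. Extensions cover known local dependence [ZRJ21, Fis21]. Offline procedures have been used within batches, with independence between batches [ZJRJ20]. For power comparisons under independence see [CA21, GSW23], and for a survey see [RWR23].

*Dependence of unrestricted range.* This is the closest line of work. LOND is valid under PRDS, and its reshaped versions under any dependence [ZRJ21]. Later work gives an e-value version [XR24], control at stopping times [FXR24], and strict improvements through closure [XFR26]. We know of no linear discovery rate for these procedures. A nonvanishing rate is obtained in [ZZZR26] for a different criterion, the boundary FDR.

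*Offline guarantees.* The behavior of BH under Gaussian dependence is still being determined [Dob26, Lei26]. Theorem 2.3 carries such upper bounds to the online setting, whenever they hold for subsets of the stream.

*Borrowed ideas.* We use the polynomial small-ball inequality of Carbery and Wright [CW01]. Randomizing a decision so that it reveals little about the sample is familiar from adaptive data analysis [DFH+15] and replicable learning [ILPS22]. Certifying a distribution through its moments is used in testable learning [GKK23]. A random time scale is used in selective prediction [QV19].

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, $x_+=x\vee0$, $\nu(f)=\int f\,d\nu$, and $|\cdot|$ for the Euclidean norm. The vector of all monomials of degree at most $d$ on $\mathbb R^q$ is $v_d$. Throughout, $q$, $\ell$, a tail constant $M\ge2$ and an accuracy $\varepsilon\in(0,1)$ are fixed and known.

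We use [CW01, Theorem 8] in the following form. There is a universal constant $C_0$ such that, if $\xi$ is log-concave, $Q$ is a polynomial of degree at most $k$, and $Q(\xi)$ is not almost surely zero, then
$$\mathbb P\Big(|Q(\xi)|^{1/k}\le t\,\mathbb E|Q(\xi)|^{1/k}\Big)\le C_0t\qquad\text{for all }t>0. \tag{1}$$
For degenerate $\xi$, apply the result on the affine hull of its support.

## 2 Main results

LOOM stands for "Learn Offline, Observe Moments". It operates in runs. Each run learns a rejection rule from an offline procedure and applies it until an alarm reports that the stream has changed.

### 2.1 Learning a rejection rule

Fix $\delta\le1/2$ with $1/\delta$ an integer, and a continuous procedure $\mathcal A$ on $m\ge\delta^{-6}$ hypotheses. Make $\mathcal A$ symmetric by permuting its inputs at random. This does not increase $e_c(\mathcal A)$, and does not change its performance on i.i.d. inputs.

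Let $\mathcal B$ be the set of multiples of $\delta^2$ in $[\delta,1]$. If $\mathcal A$ makes $R$ rejections, let $B$ be $R/m$ rounded down to $\mathcal B\cup\{0\}$. Then
$$B\le R/m\le(1+\delta)B\qquad\text{whenever }B\ne0. \tag{2}$$

Apply $\mathcal A$ to $Y_1,\dots,Y_m$, drawn independently from a probability measure $\nu$. Let $\pi_b(\nu)=\mathbb P(B=b)$. Let $w_b(x;\nu)$ be the probability that $B=b$ and the first hypothesis is rejected, when $Y_1$ is replaced by $x$. The rejection rules are
$$\varphi_b(x;\nu)=1\wedge\frac{w_b(x;\nu)}{\pi_b(\nu)},$$
with $\varphi_b=0$ if $b=0$ or $\pi_b(\nu)=0$.

Put $\mathcal K=\{\nu:\nu(e^{|x|/M})\le M/\delta\}$. The next lemma says that rules learned from $\nu\in\mathcal K$ reproduce the behavior of $\mathcal A$ on any law with nearly the same moments.

**Lemma 2.1.** *There are $d\ge1$ and $\tau>0$ with the following property. If $\nu\in\mathcal K$, the probability measure $\nu'$ has finite moments, and $|\nu(v_d)-\nu'(v_d)|\le2\tau$, then*
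$$\sum_{b\in\mathcal B}\Big\{|\pi_b(\nu)-\pi_b(\nu')|+\int\big|\pi_b(\nu)\varphi_b(x;\nu)-w_b(x;\nu')\big|\,\nu'(dx)\Big\}\le2\delta^2. \tag{3}$$

The proof is in Appendix A. Fix these $d$ and $\tau$, and write $v=v_d$.

### 2.2 LOOM algorithm

Let $C_1$ be the supremum of $\mu(|v|^2)$ over laws with $\mu(e^{|x|/M})\le M$. Set
$$\gamma=\frac{\delta}{(C_0+1)d\ell},\qquad A=4+\lceil4/\gamma\rceil,\qquad N=\big\lceil16\,C_1\tau^{-2}(2/\delta)^{2/\gamma}\big\rceil .$$

A run counts time from its own beginning. It divides the stream into consecutive blocks, the $k$-th of length $Nk^A$. Block $k$ ends at time $n_k$ and has empirical law $\nu_k$.

Choose an integer $s_0\ge N\vee(m^2/\delta)$ such that $n_{k+1}\le(1+\delta^2)n_k$ whenever $n_{k+1}\ge s_0$. This is possible because $n_{k+1}/n_k\to1$.

A *run with inputs $(\mathcal A,\delta)$* has three parts, which use independent seeds.

1. **Alarm.** At the end of block $k\ge2$, draw $\omega_k$ uniformly from $[0,1]$. Raise the alarm if $\omega_k\le h_k$, where
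$$h_k=1\wedge\left(\frac{k(k-1)\,|\nu_k(v)-\nu_{k-1}(v)|}{\tau}\right)^{\gamma}.$$
The run ends at the first alarm time $\sigma$, which may be infinite.

2. **Start.** Draw $J$ uniformly from $\{0,\dots,1/\delta-1\}$ and put $S=s_0(2/\delta^2)^J$. Reject nothing up to time $S$.

3. **Decisions.** If $\nu_1\in\mathcal K$, draw $B_*$ with probabilities $\pi_b(\nu_1)$. Otherwise set $B_*=0$. For $S<i\le\sigma$, reject $H_i$ with probability $\varphi_{B_*}(X_i;\nu_1)$, using independent coins.

An alarm is certain when $h_k=1$, and $\sum_{k\ge2}1/(k(k-1))=1$. Therefore
$$n_k<\sigma\quad\Longrightarrow\quad|\nu_k(v)-\nu_1(v)|\le\tau. \tag{4}$$

Now put $\delta_j=1/\lceil11\cdot2^j/\varepsilon\rceil$, so that $\sum_j\delta_j\le\varepsilon/11$. Let $\mathcal A_j$ be continuous offline procedures on $m_j\ge\delta_j^{-6}$ hypotheses. **LOOM** performs runs with inputs $(\mathcal A_1,\delta_1),(\mathcal A_2,\delta_2),\dots$, each beginning when its predecessor ends. To use only finitely many procedures, let the remaining ones reject nothing.

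### 2.3 Control of FDR under log-concave dependence

The alarm responds to the data, as (4) shows. Its exponent $\gamma$ is so small, however, that its timing is nearly independent of them.

**Lemma 2.2.** *For each log-concave stream of degree $\ell$, there is a random time $\bar\sigma$, a function of $(\omega_k)$ and of the law of the stream only, such that $\mathbb P(\sigma\ne\bar\sigma)\le\delta$.*

This lets us use a fixed-sample guarantee at the alarm time without any martingale structure.

**Theorem 2.3.** *For every log-concave stream of degree $\ell$, every set of true nulls, every $n\ge1$ and every $c\in[0,1]$, LOOM satisfies*
$$\mathbb E\big(\mathrm{FDP}(n)-c\big)_+\le\sum_{j\ge1}e_c(\mathcal A_j)+\varepsilon .$$

**Corollary 2.4.** *On such a stream, if each $\mathcal A_j$ controls FDR at level $a_j$ on any $m_j$ of the hypotheses, then $\mathrm{FDR}(n)\le\sum_ja_j+\varepsilon$ for all $n$.*

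By conditioning, the corollary also holds for mixtures of such models, for instance with random means or a random covariance.

**Remark 2.5.** Suppose instead that the FDP of $\mathcal A_j$, on any $m_j$ hypotheses, exceeds $c$ with probability at most $\zeta_j$. Then Theorem 2.3 gives $\mathrm{FDR}(n)\le c+\sum_j\zeta_j+\varepsilon$. Only the exceedance probabilities are divided among the runs.

## 3 Comparison with LOND

LOND tests $H_i$ at level $\beta_i(D(i-1)+1)$, where $\sum_i\beta_i=\alpha$. This level is at most $i\beta_i$, and Kronecker's lemma gives $n^{-1}\sum_{i\le n}i\beta_i\to0$. If the $p$-values have a common distribution function $G$ with $G(0)=0$, it follows that
$$\mathbb E D^{\rm LOND}(n)\le\sum_{i\le n}G(i\beta_i)=o(n)$$
for every choice of $(\beta_i)$. The same holds for the dependence-adjusted versions, whose levels are smaller.

LOOM also spends a summable sequence, but it advances along that sequence only at an alarm. On a stream that does not change, it will usually keep its first rule forever.

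LOND has advantages of its own. It is deterministic, uses only past decisions, starts at once, and in adjusted form needs no assumption on the joint law. The two can be run side by side with a split budget, because the FDP of a union of rejection sets is at most the sum of their FDPs.

## 4 Discussion

### 4.1 Role of log-concavity

Some assumption on the joint law is needed for the reduction, even with one regime. The danger is a stream that goes quiet just after the noise has been misleading.

Let $t=1/k_0\le1/4$ for an integer $k_0$. Consider first the i.i.d. model in which each hypothesis is null with probability $1/2$, non-nulls have $p$-value $t$, and nulls have $p$-value $1$. Apply BH at a random level in $[3t,4t]$, keeping its output only if it rejects at least a third of the hypotheses. For large $m$ this finds nearly all non-nulls. It has FDR at most $9t$ under any dependence (Appendix B).

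Suppose an online procedure has $\mathbb EU(n)\ge(1/2-\varepsilon)n$ in this model for all $n\ge t_1$, where $t_1\ge\varepsilon^{-2}$. Divide time into periods ending at $t_1,\dots,t_{k_0}$, with $t_{k-1}\le\varepsilon t_k$.

Now choose the nulls by fair coins, and choose a period $k$ uniformly. Before period $k$, assign $p$-values as above. During it, give $t$ to the nulls and $1$ to the non-nulls. After it, give $1$ to all. For each set of nulls, the null $p$-values are valid.

Up to time $t_k$ the observations have the same law as in the i.i.d. model. Hence $\mathbb EV(t_k)/t_k\ge1/2-2\varepsilon$. Later rejections are false with conditional probability $1/2$, and $V(t_k)$ is at most a $\mathrm{Binomial}(t_k,1/2)$ variable. Averaged over the null set, we therefore have
$$\mathrm{FDR}(t_{k_0})\ge\mathbb E\big[(V(t_k)/t_k)\wedge\tfrac12\big]\ge\tfrac12-3\varepsilon .$$

In this example the size of the change at a given time is usually tiny and occasionally large. Inequality (1) excludes that behavior.

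### 4.2 Limitations

The degree $d$ and tolerance $\tau$ come from a compactness argument. Even with explicit values, $N$ grows at least exponentially in $1/\varepsilon$. For this reason we report no numerical experiments.

The power bounds lose an additive $\varepsilon n$, so they say nothing when the fraction of non-nulls tends to zero. Theorem 2.3 concerns fixed times and hypotheses fixed in advance. It does not cover arbitrary stopping times or hypotheses chosen after seeing earlier results. Finally, LOOM reads past data, which is more than the past decisions used in [JM15].

## 5 Total discovery rate

We measure power in the mixture model of [JM15], extended to allow change points. Let $\eta_i$ indicate that $H_i$ is non-null.

In a *mixture model with $K$ regimes*, the positive integers are divided into consecutive intervals $I_1,\dots,I_K$. The pairs $(X_i,\eta_i)$ are independent, with law $\Lambda_r$ for $i\in I_r$. The law $\mu_r$ of $X_i$ satisfies $\mu_r(e^{|x|/M})\le M$. The procedure is not told $K$, the intervals or the laws.

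### 5.1 Discovery rate of LOOM

Let $u(\mathcal A,\Lambda)$ be the expected number of true discoveries of $\mathcal A$ on $m$ independent draws from $\Lambda$, divided by $m$. This is our measure of power.

**Theorem 5.1.** *For each $K$ there is $N_K$, depending also on the inputs of LOOM, such that in every mixture model with $K$ regimes and for every $n\ge N_K$,*
$$\mathbb E\,U(n)\ge\sum_{r=1}^K|I_r\cap[n]|\,\min_{j\le r}u(\mathcal A_j,\Lambda_r)-\varepsilon n .$$

Take $\mathcal A_1=\mathcal A$ and let the other procedures reject nothing. Then $\mathrm{FDR}(n)\le e_0(\mathcal A)+\varepsilon$ on every log-concave stream of degree $\ell$. With one regime, $\mathbb EU(n)/n\ge u(\mathcal A,\Lambda_1)-\varepsilon$ for large $n$. This answers the question in the introduction.

To specialize to BH, fix a continuous function $p:\mathbb R^q\to[0,1]$. Call the $p$-values $p(X_i)$ *valid* if $\mathbb P(p(X_i)\le t)\le t$ for all $t$ and all nulls. Let $U^{\rm BH}(n)$ count the true discoveries of an offline analyst who knows the change points and applies BH at level $a_r$ to each $I_r\cap[n]$.

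**Corollary 5.2.** *Let $\alpha\in(0,1)$ and $a_1\ge a_2\ge\dots\ge0$. In each case below, there is an online procedure with $\mathrm{FDR}(n)\le\alpha$ for all $n$ on the stated streams.*

1. *$\sum_ra_r<\alpha$, for all log-concave streams of degree $\ell$ with valid PRDS $p$-values.*
2. *$(1+\log(3/\varepsilon))\sum_ra_r<\alpha$, for all log-concave streams of degree $\ell$ with valid $p$-values.*

*For each $K$ there is $N_K$ such that the same procedure satisfies, in every mixture model with $K$ regimes,*
$$\mathbb E\,U(n)\ge\mathbb E\,U^{\rm BH}(n)-\varepsilon n\qquad\text{for all }n\ge N_K. \tag{5}$$

The proof is in Appendix B.

**Example 1 (A common factor).** The dependent simulation in [JM15] has the form $X_i=\theta_i+(s_iW+\xi_i)/\sqrt2$. Here the $s_i$ are random signs, and $W,\xi_1,\xi_2,\dots$ are independent standard normals. Draw the means independently from a fixed sub-Gaussian prior.

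Given the means and signs, the stream is Gaussian, so part 2 applies to two-sided $p$-values. Given $W$, it is a mixture model with one regime. For any $w$, a large enough $M$ covers all $|W|\le w$. Thus (5) holds on this strongly dependent stream with an extra loss of at most $n\,\mathbb P(|W|>w)$.

**Example 2 (Microarrays).** Let $X_i\in\mathbb R^q$ hold the expression levels of gene $i$ in $q$ subjects. Suppose the subjects are independent and Gaussian, with a common, arbitrary and unknown covariance across genes. Use the two-sided two-sample $t$-test, adding any positive constant to its standard error so that the $p$-value is continuous. Part 2 then controls FDR without estimating any correlation, and its correction does not depend on the number of genes.

### 5.2 The price of a change

**Theorem 5.3.** *Let $q=1$, $p(x)=(x\vee0)\wedge1$, $\varepsilon<1/2$ and $a_r\in[0,1]$. Suppose an online procedure, possibly randomized, satisfies (5) for every $K$ and every mixture model with $K$ regimes. Then there is a log-concave stream of degree one, with valid PRDS $p$-values, on which*
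$$\lim_{n\to\infty}\mathrm{FDR}(n)\ge(1-2\varepsilon)\Big(1-\prod_{r\ge1}(1-a_r)\Big).$$

So if (5) can be attained for every $\varepsilon$ at FDR level $\alpha$, then $\sum_ra_r\le-\log(1-\alpha)=\alpha+O(\alpha^2)$. The budget in part 1 of Corollary 5.2 is optimal to first order.

## 6 Proofs of theorems and lemmas

### 6.1 Proof of Lemma 2.2

Put $\lambda=\gamma d\ell=\delta/(C_0+1)$ and
$$W_k=\left(\frac{k(k-1)\,|\nu_k(v)-\nu_{k-1}(v)|}{\tau}\right)^{1/(d\ell)}.$$
Then $h_k=1\wedge W_k^\lambda$. Define the deterministic number $\bar h_k=1\wedge(\mathbb EW_k)^\lambda$. We claim that
$$\mathbb E|h_k-\bar h_k|\le\delta\,\bar h_k. \tag{6}$$

This is trivial if $\mathbb EW_k=0$. Otherwise let $Z=W_k/\mathbb EW_k$. The variable $W_k^{2d\ell}$ is a polynomial of degree at most $2d\ell$ in a log-concave vector. By (1),
$$\mathbb E\big(\log(1/Z)\big)_+=\int_0^\infty\mathbb P(Z<e^{-s})\,ds\le C_0 .$$
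We have $1-z^\lambda\le\lambda\log(1/z)$ for $z\le1$, and $z^\lambda-1\le\lambda z$ for $z\ge1$. Since $\mathbb EZ=1$, it follows that $\mathbb E|Z^\lambda-1|\le\lambda(C_0+1)=\delta$.

For all $x,y\ge0$,
$$|(1\wedge xy)-(1\wedge x)|\le(1\wedge x)\,|y-1|,$$
as one checks separately for $x\le1$ and $x>1$. Taking $x=(\mathbb EW_k)^\lambda$ and $y=Z^\lambda$ proves (6).

Let $\bar\sigma$ be the first $n_k$, $k\ge2$, with $\omega_k\le\bar h_k$. If $\sigma\ne\bar\sigma$, then for some $k$ we have $\bar\sigma\ge n_k$ and $\omega_k$ lies between $h_k$ and $\bar h_k$. The event $\{\bar\sigma\ge n_k\}$ depends only on $\omega_2,\dots,\omega_{k-1}$, so it is independent of $(\omega_k,h_k)$. Hence
$$\mathbb P(\sigma\ne\bar\sigma)\le\sum_k\mathbb P(\bar\sigma\ge n_k)\,\mathbb E|h_k-\bar h_k|\le\delta\sum_k\mathbb P(\bar\sigma\ge n_k)\,\bar h_k=\delta\,\mathbb P(\bar\sigma<\infty)\le\delta. \qquad\blacksquare$$

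### 6.2 Proof of Theorem 2.3

We first bound the error of one run.

**Lemma 6.1.** *For a single run with inputs $(\mathcal A,\delta)$ on a log-concave stream of degree $\ell$, and for every $n$,*
$$\mathbb E\big[(\mathrm{FDP}(n)-c)_+\,\mathbb I(\sigma=\bar\sigma)\big]\le e_c(\mathcal A)+10\delta .$$

*Proof.* Put $n'=n\wedge\bar\sigma$. This time is independent of the data and of $S$.

*Step 1: the start.* The intervals $(S,2S/\delta^2)$ are disjoint for different values of $J$. So $\mathbb P(S<n'<2S/\delta^2)\le\delta$. On $\{\sigma=\bar\sigma\}$, nothing is rejected by time $n$ if $n'\le S$ or $\nu_1\notin\mathcal K$. At a cost of $\delta$, we may therefore restrict to the event
$$\mathcal E=\{\sigma=\bar\sigma,\ \ n'\ge2S/\delta^2,\ \ \nu_1\in\mathcal K\}.$$

When $n'\ge2S/\delta^2$, let $L$ be the last block end strictly before $n'$. By the choice of $s_0$,
$$n'-L\le\delta^2L,\qquad S\le\delta^2L,\qquad L\ge s_0\ge\delta^{-4}. \tag{7}$$
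Let $\nu'$ be the empirical law of $X_1,\dots,X_L$. Let $\nu'_0\le\nu'$ be the part of this measure contributed by true nulls.

The measure $\nu'$ is an average of block laws, all of which satisfy (4) on $\mathcal E$. So (3) holds on $\mathcal E$ with $\nu=\nu_1$. In Steps 2 and 3 we condition on the data, on $(\omega_k)$ and on $S$, and assume that $\mathcal E$ holds. Write $\varphi_b=\varphi_b(\cdot;\nu_1)$.

*Step 2: the coins.* There are no rejections if $B_*=0$, so suppose $B_*=b\in\mathcal B$. Write $D=D(n)$ and $V=V(n)$. Then
$$\mathrm{FDP}(n)\le\frac{V/L+(b-D/L)_+}{b}.$$
This is clear if $D=0$ or $D\ge bL$. Otherwise it follows by adding $bL-D$ to the numerator and denominator of $V/D\le1$.

Toss decision coins also for $i\le S$, without acting on them. Let $D'$ count the successes among $i\le L$, and let $V'$ count those at true nulls. By (7), $V\le V'+\delta^2L$ and $D\ge D'-\delta^2L$.

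The variables $V'/L$ and $D'/L$ have means $\nu'_0(\varphi_b)$ and $\nu'(\varphi_b)$. Each has standard deviation at most $1/(2\sqrt L)\le\delta^2/2$. Since $b\ge\delta$, the mean of $(\mathrm{FDP}(n)-c)_+$ over the coins is at most
$$\Big(\frac{\nu'_0(\varphi_b)}b-c\Big)_++\Big(1-\frac{\nu'(\varphi_b)}b\Big)_++3\delta. \tag{8}$$

*Step 3: comparison with $\mathcal A$.* Draw $m$ indices from $[L]$ with replacement and apply $\mathcal A$ to their data. Let $R^\circ$, $V^\circ$ and $F^\circ$ be its numbers of rejections and false rejections and its FDP. Let $\mathbb E^\circ$ denote expectation over this experiment alone.

Write $w'_b=w_b(\cdot;\nu')$ and $\pi'_b=\pi_b(\nu')$. By symmetry and (2),
$$\nu'(w'_b)=\mathbb E^\circ[R^\circ/m;\,B=b]\ge b\,\pi'_b,$$
$$\nu'_0(w'_b)=\mathbb E^\circ[V^\circ/m;\,B=b]\le b\,\mathbb E^\circ[F^\circ+\delta;\,B=b].$$

We now average (8) with weights $\pi_b(\nu_1)$. For its first term, (3), $b\ge\delta$ and Jensen's inequality give
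$$\sum_{b\in\mathcal B}\pi_b(\nu_1)\Big(\frac{\nu'_0(\varphi_b)}b-c\Big)_+\le\sum_{b\in\mathcal B}\Big(\frac{\nu'_0(w'_b)}b-c\,\pi'_b\Big)_++2\delta\le\mathbb E^\circ(F^\circ-c)_++3\delta .$$
For its second term,
$$\sum_{b\in\mathcal B}\pi_b(\nu_1)\Big(1-\frac{\nu'(\varphi_b)}b\Big)_+\le\sum_{b\in\mathcal B}\Big(\pi'_b-\frac{\nu'(w'_b)}b\Big)_++2\delta=2\delta .$$
So on $\mathcal E$, the conditional mean of $(\mathrm{FDP}(n)-c)_+$ is at most $\mathbb E^\circ(F^\circ-c)_++8\delta$.

*Step 4: averaging over the data.* This bound is nonnegative, so we may replace $\mathcal E$ by the larger event $\{n'\ge2S/\delta^2\}$. That event and $L$ depend on the seeds only.

Given the seeds, the sampled indices contain a repetition with probability at most $m^2/L\le\delta$. Otherwise they are distinct indices chosen independently of the data. Thus the mean of $\mathbb E^\circ(F^\circ-c)_+$ over the data is at most $e_c(\mathcal A)+\delta$. Adding the cost from Step 1 proves the lemma. $\blacksquare$

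To prove the theorem, define times $\bar\sigma_0=0,\bar\sigma_1,\dots$ recursively. If $\bar\sigma_{j-1}=t<\infty$, consider the run with inputs $(\mathcal A_j,\delta_j)$ and the $j$-th seeds, applied to $X_{t+1},X_{t+2},\dots$. Call it the $j$-th *ideal run*. This shifted stream is log-concave of degree $\ell$. Let $\bar\sigma_j$ be $t$ plus the time given by Lemma 2.2.

Each $\bar\sigma_{j-1}$ is a function of earlier seeds. It is therefore independent of the data and of the $j$-th seeds. So Lemmas 2.2 and 6.1 apply to the $j$-th ideal run conditionally on $\bar\sigma_{j-1}$.

Except on an event of probability at most $\sum_j\delta_j$, every ideal run ends at its $\bar\sigma_j$. In that case, by induction, the ideal runs are the actual runs of LOOM. The overall FDP is a weighted average of the FDPs of the runs, so
$$(\mathrm{FDP}(n)-c)_+\le\sum_j\big(\mathrm{FDP}\text{ of run }j\text{ at time }n-c\big)_+ .$$
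Taking expectations gives the bound $\sum_je_c(\mathcal A_j)+11\sum_j\delta_j\le\sum_je_c(\mathcal A_j)+\varepsilon$. $\blacksquare$

### 6.3 Proof of Theorem 5.1

*Step 1: few alarms.* Consider a run on i.i.d. data with law $\mu_r$. For $k\ge2$,
$$\mathbb E|\nu_k(v)-\nu_{k-1}(v)|\le2\sqrt{C_1/(N(k-1)^A)} .$$
By Jensen's inequality and the choice of $A$ and $N$,
$$\mathbb P(\sigma<\infty)\le\sum_{k\ge2}\mathbb Eh_k\le\Big(\frac{4\sqrt{C_1/N}}{\tau}\Big)^\gamma\sum_{k\ge2}(k-1)^{-\gamma(A/2-2)}\le\frac\delta2\cdot\frac{\pi^2}6\le\delta .$$

Call a run of LOOM *bad* if its first block law is outside its set $\mathcal K$, or if it raises an alarm having seen only one regime. Run $j$ begins at a stopping time, and the later data are independent of the past. By Markov's inequality and the last display, it is bad with probability at most $2\delta_j$.

Let $\mathcal F$ be the event that no run is bad, so that $\mathbb P(\mathcal F^c)\le2\varepsilon/11$. On $\mathcal F$, every completed run contains a change point. Hence there are at most $K$ runs, and an index in $I_r$ belongs to a run $j\le r$.

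*Step 2: power at a good index.* For $i\in I_r$, let $\mathcal G_i$ be the event that the run in progress at time $i$ satisfies three conditions:

- its number $j$ is at most $r$;
- it has passed its start time;
- in its own notation, $\nu_1\in\mathcal K$ and $|\nu_1(v)-\mu_r(v)|\le2\tau$.

This event depends only on earlier data and on the alarm and start seeds.

Let $\mu_r^1\le\mu_r$ be the measure $\mathbb P(X_i\in\cdot\,,\ \eta_i=1)$. On $\mathcal G_i$, inequality (3) shows that the conditional probability of a true discovery at $i$ is
$$\sum_{b\in\mathcal B}\pi_b(\nu_1)\,\mu_r^1\big(\varphi_b(\cdot;\nu_1)\big)\ge\sum_{b\in\mathcal B}\mu_r^1\big(w_b(\cdot;\mu_r)\big)-2\delta_j^2\ge u(\mathcal A_j,\Lambda_r)-\delta_j-2\delta_j^2 .$$
The last step holds because $B=0$ means that fewer than $\delta_jm_j$ hypotheses are rejected. Therefore
$$\mathbb EU(n)\ge\sum_r|I_r\cap[n]|\min_{j\le r}u(\mathcal A_j,\Lambda_r)-2\delta_1n-\sum_{i\le n}\mathbb P(\mathcal G_i^c). \tag{9}$$

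*Step 3: most indices are good.* In the first $K$ runs, the number of blocks that begin by time $n$ is $o(n)$, and each has length $o(n)$. These bounds are deterministic and do not depend on the model. On $\mathcal F$, by (4), the event $\mathcal G_i$ can fail in only three ways.

- The run has not passed its start time. This affects $O(1)$ indices.
- The block of $i$ contains a change point or ends in an alarm. This affects at most $2K$ blocks, hence $o(n)$ indices.
- The block lies within a regime $r$, but $|\nu_k(v)-\mu_r(v)|>\tau$.

Given the past at the beginning of a block of length $L$, the third event has probability at most $C_1/(\tau^2L)$, by Chebyshev's inequality. Each block thus contributes $O(1)$ indices in expectation, for a total of $o(n)$.

So the loss in (9) is at most $4\varepsilon n/11+o(n)$, uniformly over models with $K$ regimes. $\blacksquare$

### 6.4 Proof of Theorem 5.3

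Choose integers $0=t_0<t_1<\cdots$ with $t_r\ge N_r$ and $t_{r-1}\le\varepsilon t_r$. Let $W_1,W_2,\dots$ be independent and uniform on $[0,1]$. Set $X_i=W_r$ for $t_{r-1}<i\le t_r$, and let every hypothesis be null. This stream is log-concave of degree one. Its $p$-values are uniform, and they are PRDS because they are copies of independent variables.

Condition on all the $W_s$, and suppose that $W_r\le a_r$ for some $r$. Up to time $t_r$, the procedure sees the same data as in the model with $r$ regimes in which $\Lambda_s$ is the point mass at $(W_s,1)$. This model meets the tail condition because $M\ge2$.

In that model BH rejects all of regime $r$. So (5) gives $\mathbb E[D(t_r)\mid W]\ge(1-2\varepsilon)t_r$. The procedure therefore rejects something with conditional probability at least $1-2\varepsilon$.

Since every hypothesis is null, $\mathrm{FDR}(n)=\mathbb P(D(n)\ge1)$. The event that $W_r\le a_r$ for some $r$ has probability $1-\prod_r(1-a_r)$, and the claim follows. $\blacksquare$

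## Appendix A: Proof of Lemma 2.1

Write $\psi_b(x;\nu)=\pi_b(\nu)\varphi_b(x;\nu)=\pi_b(\nu)\wedge w_b(x;\nu)$.

We first bound the effect of the truncation. Under i.i.d. sampling from $\nu'$, let $g_b(x)$ be the probability that $B=b$ when $Y_1=x$. The variables $g_b(Y_i)-\pi_b(\nu')$, for $i\in[m]$, are the projections of $\mathbb I(B=b)$ onto mutually orthogonal subspaces. Bessel's inequality gives $\mathrm{Var}\,g_b(Y_1)\le\pi_b(\nu')/m$.

Since $w_b(\cdot;\nu')\le g_b$ and $|\mathcal B|\le\delta^{-2}$,
$$\sum_{b\in\mathcal B}\nu'\big(w_b(\cdot;\nu')-\psi_b(\cdot;\nu')\big)\le\sum_{b\in\mathcal B}\nu'\big(|g_b-\pi_b(\nu')|\big)\le\sum_{b\in\mathcal B}\sqrt{\frac{\pi_b(\nu')}m}\le\frac1{\delta\sqrt m}\le\delta^2 .$$

It remains to find $d$ and $\tau$ for which the hypotheses of the lemma imply
$$\sum_{b\in\mathcal B}\Big\{|\pi_b(\nu)-\pi_b(\nu')|+\nu'\big(|\psi_b(\cdot;\nu)-\psi_b(\cdot;\nu')|\big)\Big\}\le\delta^2. \tag{10}$$
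Suppose that (10) fails for pairs $(\nu^{(d)},\nu'^{(d)})$ with $d\to\infty$ and $\tau=1/d$.

The exponential moment bound makes $\mathcal K$ weakly compact and makes all polynomials uniformly integrable on it. Along a subsequence, $\nu^{(d)}$ therefore converges to some $\nu\in\mathcal K$, weakly and with all moments. The moments of $\nu'^{(d)}$ have the same limits. Since $\nu$ has an exponential moment, it is determined by its moments. Hence $\nu'^{(d)}\to\nu$ weakly as well.

Continuity of $\mathcal A$ makes $\pi_b$ weakly continuous and $w_b$ jointly continuous in $(x,\nu)$. So $\pi_b(\nu^{(d)})-\pi_b(\nu'^{(d)})\to0$. Also $\psi_b(\cdot;\nu^{(d)})-\psi_b(\cdot;\nu'^{(d)})\to0$ uniformly on compact sets. These functions are bounded and the sequence $\nu'^{(d)}$ is tight. The left side of (10) thus tends to zero, a contradiction. $\blacksquare$

## Appendix B: Proof of Corollary 5.2

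We use three facts about BH. Write $\mathrm{BH}_{a,m}$ for BH at level $a$ on $m$ hypotheses.

*Continuity.* BH at level $a$ rejects the $i$ with $\tilde p_i\le a$, where $\tilde p_i=\min_k m(p_i\vee p_{(k)})/k$. These adjusted values are continuous in the data. If $a$ is drawn uniformly from an interval, the probability of each rejection set is therefore continuous. This remains true if we *veto* the output, replacing it by the empty set, whenever it has fewer than $\kappa m$ elements.

*Arbitrary dependence.* The following argument is standard; compare [BR08]. If vetoed BH rejects $H_i$ and makes $R$ rejections, then $p_i\le a$ and $R\ge\kappa m\vee(mp_i/a)$. So $1/R\le f(p_i)/m$, where
$$f(x)=\Big(\frac1\kappa\wedge\frac ax\Big)\mathbb I(x\le a).$$
The function $f$ is nonincreasing. For valid $p$-values, the FDR is thus at most $\int_0^1f=a(1+\log(1/\kappa))$. The veto lowers $u$ by at most $\kappa$.

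*Sample size.* For $0\le a<a'\le1$ and $\zeta>0$, there is $m_*$ such that, for all $\Lambda$ and all $m,m'\ge m_*$,
$$u(\mathrm{BH}_{a',m},\Lambda)\ge u(\mathrm{BH}_{a,m'},\Lambda)-3\zeta. \tag{11}$$

To prove this, let $G$ be the distribution function of $p(X)$. Put $a''=(a+a')/2$ and
$$t_*=\max\{t\in[0,1]:t\le a''G(t)\},\qquad u_*=\Lambda\big(p(X)\le t_*,\ \eta=1\big).$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, for large $m_*$ the empirical distribution function $\hat G$ of either sample is uniformly within $\zeta(a'-a)/2$ of $G$, except with probability $\zeta$. Assume that this closeness holds.

If $\mathrm{BH}_{a,m'}$ rejects a fraction $y\ge\zeta$, then $\hat G(ay)=y$. So $G(ay)\ge ya/a''$, which gives $ay\le t_*$. Hence $u(\mathrm{BH}_{a,m'},\Lambda)\le u_*+2\zeta$.

If $G(t_*)\ge\zeta$, then $\hat G(t_*)\ge G(t_*)a''/a'\ge t_*/a'$. So $\mathrm{BH}_{a',m}$ rejects every $p_i\le t_*$, and $u(\mathrm{BH}_{a',m},\Lambda)\ge u_*-\zeta$. This last bound is trivial if $G(t_*)<\zeta$. This proves (11).

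*Conclusion.* Let $C=1$ in part 1 and $C=1+\log(3/\varepsilon)$ in part 2. Choose $s>0$ and $0<\varepsilon'\le\varepsilon/4$ with
$$C\Big(\sum_ja_j+2s\Big)+\varepsilon'\le\alpha .$$
Let $\mathcal A_j$ be BH at a level uniform on $[a_j+s2^{-j},\,a_j+2s2^{-j}]$. In part 2, add the veto with $\kappa=\varepsilon/3$. Take $m_j$ large enough for LOOM at accuracy $\varepsilon'$, and for (11) with $a=a_j$, $a'=a_j+s2^{-j}$ and $\zeta=\varepsilon/9$.

Corollary 2.4 gives $\mathrm{FDR}(n)\le\alpha$. In part 1 we use [BY01] and the fact that PRDS passes to subsets. In part 2 we use the veto bound.

Finally, suppose $m'=|I_r\cap[n]|\ge\max_{j\le K}m_j$. Since $a_j\ge a_r$ for $j\le r$, inequality (11) gives
$$\min_{j\le r}u(\mathcal A_j,\Lambda_r)\ge u(\mathrm{BH}_{a_r,m'},\Lambda_r)-2\varepsilon/3 .$$
Shorter regimes contain $O(1)$ hypotheses in total. Theorem 5.1, with accuracy $\varepsilon'$, now gives (5) for large $n$. $\blacksquare$
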